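\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\*#1{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\f}{f_{\textnormal{causal}}}
\newcommand{\g}{g_{\textnormal{causal}}}
\newcommand{\Fadd}{\mathcal{F}_{\textnormal{add}}}
\newcommand{\Fhom}{\mathcal{F}_{\textnormal{hom}}}

\title{Invariance under Arbitrary Continuous Mixing:\\
When a Single Target Identifies Causal Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invariant predictor is the composition of an encoder with the causal mechanism of the target. Bing, Wahl, Ninad and Runge asked whether a constraint on the mechanism can force the encoder to recover the latent causal variables, and proved that linearity cannot. We answer their question for arbitrary continuous mixing. With fewer targets than latent variables, every mechanism that is continuously differentiable on some open set fails, even if it is known exactly. This is sharp, since an everywhere differentiable Lipschitz mechanism of one scalar target can succeed. More generally, under a generic condition on the heights of its local maxima, an unknown additive mechanism identifies all latent variables up to permutation and element-wise maps if and only if none of its components is monotone on an interval. Arbitrarily small Brownian perturbations of a linear mechanism meet this criterion almost surely, and for them identification is stable at a polynomial rate.
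\end{abstract}

\section{Introduction}
Causal representation learning seeks the causal variables behind measurements that mix them in an unknown way \citep{scholkopf}. The measurements alone do not determine these variables \citep{hyvarinen}, so each identifiability result rests on some further structure.

Existing results restrict the mixing function to be linear or polynomial \citep{bing_linear,ahuja_int}, combine smooth mixing with interventions on every variable \citep{buchholz_int,kugelgen}, or use a rich family of prediction tasks \citep{lachapelle_syn,park}. A much weaker signal is a single target whose mechanism stays the same in all environments \citep{peters,meinshausen}.

\citet{bing} formalized this signal as a distributionally robust prediction problem. Its solution determines only the composition of mechanism and encoder. They asked whether a constraint on the mechanism alone can determine the encoder up to permutation and rescaling, with the mixing function left general. Their main theorem shows that a linearity constraint does not. Later work gives an abstract description of what a predictor says about its representation \citep{sevetlidis}, but does not decide which mechanisms succeed.

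We show that a large class of mechanisms must fail and that the answer to the question is nevertheless yes. Our positive results use a feature that no homeomorphism can change, namely the heights of local maxima. For an additive mechanism, the arithmetic relations among these heights reveal the coordinate axes. We know of no earlier result that identifies all latent variables from one scalar target when the mixing is merely continuous and the latent variables are arbitrarily dependent.

We make the following contributions:
\begin{itemize}
\item We extend the impossibility theorem of \citep{bing} from linear scalar mechanisms to all mechanisms that are $C^1$ on some open set and have fewer outputs than inputs. If encoders need only be injective and measurable, it extends to all continuous scalar mechanisms (Theorem~\ref{thm:imp}).
\item We give a necessary and sufficient condition for identifiability of a non-resonant additive mechanism, against all continuous additive competitors and under arbitrary continuous mixing (Theorem~\ref{thm:add}). From it we obtain constraints that leave only permutation and rescaling (Corollary~\ref{cor:dp}).
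\item We prove approximate versions for smooth mechanisms, for inexact solutions and for finitely many environments (Corollary~\ref{cor:res} and Theorem~\ref{thm:stab}).
\end{itemize}

\section{Problem setting}\label{sec:prob}
We work in the setting of \citep{bing}, and additionally allow the target to be a vector.

\paragraph{Notation.}
Vectors and matrices are bold, $[d]=\{1,\dots,d\}$, and $\*e_j$ is the $j$th standard basis vector. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Intervals have positive length, and \emph{monotone} means nondecreasing or nonincreasing. A function is \emph{nowhere monotone} if it is monotone on no interval. A \emph{peak} is a point of local maximum, not necessarily strict, and its \emph{height} is the value of the function there.

\paragraph{Data generating process.}
The latent variables $\*Z=(Z_1,\dots,Z_d)$, $d\ge2$, follow a structural causal model (SCM) whose observational distribution has a positive density. We observe
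\[
\*X=\g(\*Z)\in\R^p,\qquad Y=\f(\*Z)+\varepsilon_Y\in\R^m .
\]
The noise $\varepsilon_Y$ is centered, square integrable and independent of $\*Z$. An environment is either the observational distribution or the result of a do-intervention that fixes some of the $Z_j$. The functions $\f,\g$ and the law of $\varepsilon_Y$ are shared by all environments.

Unless stated otherwise, mechanisms are continuous and $\g:\R^d\to\R^p$ is a homeomorphism onto its image. We call this \emph{continuous mixing}. No differentiability is required.

A nonempty set $\Q$ of environments has \emph{full support} if the union of the supports of $\*Z$ is dense in $\R^d$. One example is the set of all do-interventions on all latent variables, which is used in \citep{bing}. Another is any set that contains the observational distribution.

\paragraph{Objective.}
A constraint on the mechanism is a class $\F$ that contains $\f$. The learner solves
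\begin{equation}\label{eq:opt}
\min_{\hat f\in\F,\ \hat g}\ \sup_{Q\in\Q}\ \E_Q\big[\|Y-\hat f(\hat g^{-1}(\*X))\|^2\big],
\end{equation}
where $\hat g:\R^d\to\R^p$ is a homeomorphism onto a set that contains the image of $\g$. The learned representation is $\hat{\*Z}=\Psi(\*Z)$, where $\Psi:=\hat g^{-1}\circ\g$. This map is continuous and injective. By Brouwer's invariance of domain, it is a homeomorphism onto an open subset of $\R^d$, and we write $\Phi:=\Psi^{-1}$. Every homeomorphism $\Psi$ of $\R^d$ is available to the learner, through $\hat g=\g\circ\Psi^{-1}$.

\begin{definition}[Disentanglement]\label{def:dis}
The map $\Psi$ is \emph{element-wise} if there are a permutation $\pi$ and functions $\psi_i$ such that $\Psi_{\pi(i)}(\*z)=\psi_i(z_i)$ for all $i$ and almost all $\*z$. Following \citep{bing}, $\hat{\*Z}$ is \emph{causally disentangled} if $\hat{\*Z}=\*D\*P\*Z$ almost surely, with $\*D$ invertible and diagonal and $\*P$ a permutation matrix.
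\end{definition}

The second property implies the first. For continuous $\Psi$, both identities extend to every point. We will use the following form of \citep[Lemma 2]{bing} throughout.

\begin{lemma}\label{lem:sol}
If $\hat f\in\F$ and $\hat f\circ\Psi=\f$, then $(\hat f,\hat g)$ solves \eqref{eq:opt}. Conversely, every solution satisfies $\hat f\circ\Psi=\f$ on the closure of the union of the supports of $\*Z$ under $Q\in\Q$.
\end{lemma}
\begin{proof}
Conditioning on $\*Z$ shows that the risk under $Q$ is $\E\|\varepsilon_Y\|^2+\E_Q\|\f(\*Z)-\hat f(\Psi(\*Z))\|^2$. The second term vanishes for $(\f,\g)$. Hence the solutions are the pairs for which it vanishes under every $Q\in\Q$. The converse statement follows by continuity.
\end{proof}

\section{Invariance with regular mechanisms}\label{sec:imp}
The strongest possible constraint is $\F=\{\f\}$. If $\f$ has a symmetry that is not element-wise, this constraint fails, and so does every other. Such a symmetry exists as soon as $\f$ ignores one coordinate of some local chart.

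\begin{lemma}\label{lem:flat}
\textnormal{(a)} An element-wise map that is the identity outside a bounded set is the identity almost everywhere.

\textnormal{(b)} Let $\kappa$ be a homeomorphism from an open set $V\subseteq\R^d$ onto an open cube $C$, and suppose that $\f\circ\kappa^{-1}$ does not depend on its last argument. Then some homeomorphism $\Psi$ of $\R^d$ satisfies $\f\circ\Psi=\f$, is the identity outside a compact subset of $V$, and is not element-wise. If $\kappa$ is a $C^k$-diffeomorphism, so is $\Psi$.
\end{lemma}
\begin{proof}
(a) Fix $i$ and $l\ne i$. For large $T$, we have $z_{\pi(i)}=\psi_i(z_i)$ almost everywhere on $\{z_l>T\}$. Fubini's theorem gives $\pi(i)=i$ and $\psi_i(t)=t$ for almost all $t$.

(b) Take a smooth function $\eta\not\equiv0$ with compact support in $C$ and $\|\nabla\eta\|\le1/2$. The map $S(\*y)=\*y+\eta(\*y)\*e_d$ is a diffeomorphism of $\R^d$. It is the identity outside the support of $\eta$, so it maps $C$ onto itself. Let $\Psi=\kappa^{-1}\circ S\circ\kappa$ on $V$, and let $\Psi$ be the identity elsewhere. This map preserves $\f$ and moves every point of a nonempty open set. By (a), it is not element-wise.
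\end{proof}

\begin{theorem}\label{thm:imp}
Let $m<d$ and let $U\subseteq\R^d$ be nonempty and open. In each of the following cases there is a bijection $\Psi$ of $\R^d$ that satisfies $\f\circ\Psi=\f$ and is not element-wise.
\begin{enumerate}
\item[(i)] If $\f$ is $C^k$ on $U$, where $1\le k\le\infty$, then $\Psi$ can be a $C^k$-diffeomorphism.
\item[(ii)] If $m\le d-2$ and both $\f$ and the density of $\*Z$ are $C^\infty$ on $U$, then $\Psi$ can be a $C^\infty$-diffeomorphism such that $(\Psi(\*Z),Y)$ has the law of $(\*Z,Y)$ in the observational environment and in any given finite set of further environments.
\item[(iii)] If $\f$ is real analytic on $\R^d$, then $\Psi$ can be an analytic diffeomorphism.
\item[(iv)] If $m=1$ and $\f$ is continuous on $U$, then $\Psi$ can be a Borel isomorphism.
\end{enumerate}
For every $\Q$ and every constraint $\F\ni\f$, the pair $(\f,\g\circ\Psi^{-1})$ attains the minimum in \eqref{eq:opt} and is not causally disentangled. In case (iv), the learner must be allowed measurable encoders.
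\end{theorem}
\begin{proof}[Proof of (i)]
Let $r\le m$ be the largest rank of the Jacobian of $\f$ on $U$. Near a point where it is attained, $r$ components of $\f$, followed by $d-r$ of the coordinates, form a $C^k$-diffeomorphism $\kappa$ onto an open cube. The map $\f\circ\kappa^{-1}$ has rank at most $r$ and has $y_1,\dots,y_r$ among its components. Its derivatives with respect to $y_{r+1},\dots,y_d$ therefore vanish. Since $r<d$, Lemma~\ref{lem:flat} applies.
\end{proof}

The other cases are proved in Appendix~\ref{app:imp}. The statement about \eqref{eq:opt} holds because the predictor is unchanged.

The non-identifiability in \citep[Theorem 2]{bing} is the case of a linear mechanism with $m=1$. Part (i) also rules out polynomials, splines and neural networks with piecewise smooth activations. The bound $m<d$ is optimal, because for $m=d$ the class of maps $\*z\mapsto\*D\*P\*z$ forces causal disentanglement. Part (ii) is not specific to \eqref{eq:opt}. There, the same SCM and the same interventions produce identical data under $\g$ and $\g\circ\Psi^{-1}$, so every method fails. Part (iv) shows that a positive result for a continuous scalar mechanism needs some assumption on the encoder beyond injectivity. We now show that continuity is enough.

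\section{Invariance with additive mechanisms}\label{sec:add}
From now on $m=1$. We enlarge the linear class to the class $\Fadd$ of all continuous additive functions, and write
\[
\f(\*z)=\sum_{i=1}^d\varphi_i(z_i),\qquad \hat f(\*u)=\sum_{j=1}^d\hat\varphi_j(u_j).
\]
The learner does not know the components $\varphi_i$.

\subsection{Peaks reveal the coordinate axes}
A point is a peak of an additive function exactly when each of its coordinates is a peak of the corresponding component. The peaks thus form a product set. Exchanging coordinates between two peaks gives two new peaks with the same total height. Our genericity condition says that no other coincidences of total height occur. It is a product version of the Sidon property from additive combinatorics \citep{taovu}.

\begin{definition}[Non-resonance]\label{def:nr}
An additive function $f$ is \emph{non-resonant} if, for all peaks $\*a,\*b,\*a',\*b'$ of $f$,
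\[
f(\*a)+f(\*b)=f(\*a')+f(\*b')\quad\Longrightarrow\quad\{a_i,b_i\}=\{a'_i,b'_i\}\ \text{ for all }i\in[d].
\]
\end{definition}

Distinct peaks of a non-resonant function have distinct heights, as the choice $\*b=\*a$, $\*b'=\*a'$ shows. A nonzero linear function has no peaks and is non-resonant. We impose the condition on $\f$ only.

\begin{lemma}\label{lem:peaks}
Let $\f\in\Fadd$ be non-resonant, let $\hat f\in\Fadd$, and suppose that $\hat f\circ\Psi=\f$ on an open set $\Omega$. Let $B\subseteq\Psi(\Omega)$ be a product of open intervals, possibly unbounded, and let $G$ be the set of peaks of $\hat f$ in $B$. Then the restriction of each $\Phi_i$ to $G$ depends on at most one coordinate.
\end{lemma}
\begin{proof}
The set $G$ is a product set, which we may assume to be nonempty. Since $\Phi$ is a homeomorphism between open sets and $\f\circ\Phi=\hat f$ on $B$, it maps $G$ to peaks of $\f$. Take $\*u,\*v\in G$ and obtain $\*u',\*v'\in G$ by exchanging their $j$th coordinates. Additivity gives $\hat f(\*u)+\hat f(\*v)=\hat f(\*u')+\hat f(\*v')$. Non-resonance then yields
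\begin{equation}\label{eq:swap}
\{\Phi_i(\*u),\Phi_i(\*v)\}=\{\Phi_i(\*u'),\Phi_i(\*v')\}\qquad\text{for all }i.
\end{equation}
Fix $i$ and $\*o\in G$, and put $\lambda_j(t)=\Phi_i(\*o+(t-o_j)\*e_j)-\Phi_i(\*o)$. The two pairs in \eqref{eq:swap} have equal sums. For $\*v=\*o$, this says that resetting $u_j$ to $o_j$ subtracts $\lambda_j(u_j)$ from $\Phi_i(\*u)$. Resetting all coordinates in turn gives
\begin{equation}\label{eq:sum}
\Phi_i(\*u)=\Phi_i(\*o)+\sum_{j=1}^d\lambda_j(u_j),\qquad\*u\in G.
\end{equation}
Next, let $\*u$ agree with $\*o$ outside two coordinates $j\ne l$, and again take $\*v=\*o$. By \eqref{eq:swap}, $\Phi_i(\*o)$ equals $\Phi_i(\*o)+\lambda_l(u_l)$ or $\Phi_i(\*o)+\lambda_j(u_j)$. Thus
\begin{equation}\label{eq:min}
\min\{|\lambda_j(u_j)|,|\lambda_l(u_l)|\}=0.
\end{equation}
The values $u_j$ and $u_l$ can be chosen independently. Hence at most one of the functions $\lambda_j$ in \eqref{eq:sum} is nonzero on its factor of $G$.
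\end{proof}

\subsection{A criterion for identifiability}
Lemma~\ref{lem:peaks} determines the form of $\Psi$ when the peaks are dense. When they are not, some component is monotone on an interval, and this produces a symmetry.

\begin{theorem}\label{thm:add}
Consider \eqref{eq:opt} with $\F=\Fadd$, arbitrary continuous mixing and $\Q$ of full support.
\begin{enumerate}
\item[(i)] If some $\varphi_i$ is monotone on an interval, there is a solution with $\hat f=\f$ for which $\Psi$ is not element-wise.
\item[(ii)] If every $\varphi_i$ is nowhere monotone and $\f$ is non-resonant, then $\Psi$ is element-wise for every solution. Moreover, each $\psi_i$ is strictly monotone and each $\hat\varphi_{\pi(i)}\circ\psi_i-\varphi_i$ is constant.
\end{enumerate}
In particular, a non-resonant additive mechanism identifies the latent variables up to permutation and element-wise maps if and only if all its components are nowhere monotone.
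\end{theorem}
\begin{proof}
(i) Say $\varphi_1$ is monotone on an open interval $I$. If it is constant on a subinterval, Lemma~\ref{lem:flat} applies with a permutation of the coordinates as chart. Otherwise it is strictly monotone on $I$. Then $\kappa(\*z)=(\f(\*z),z_2,\dots,z_d)$ is continuous and injective on $I\times\R^{d-1}$, so it is a homeomorphism onto an open set. We restrict it to the preimage of an open cube. Since $\f\circ\kappa^{-1}(\*y)=y_1$ and $d\ge2$, Lemma~\ref{lem:flat} applies again.

(ii) We first check that the peaks of a continuous, nowhere monotone function $\varphi$ are dense. Suppose that $[a,b]$ contains no peak. On each compact subinterval, the maximum is then attained at an endpoint. Let $c$ minimize $\varphi$ on $[a,b]$. For $c\le s<t\le b$ we get $\varphi(s)\le\max\{\varphi(c),\varphi(t)\}=\varphi(t)$. So $\varphi$ is nondecreasing to the right of $c$, and likewise nonincreasing to its left. One of the two sides has positive length, which is a contradiction. It follows that the peaks of $\f$ are dense in $\R^d$.

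Now let $\Omega$ be a convex open set on which $\hat f\circ\Psi=\f$. By Lemma~\ref{lem:sol} we may take $\Omega=\R^d$. Let $B\subseteq\Psi(\Omega)$ be an open cube. The map $\Psi$ sends peaks of $\f$ in $\Omega$ to peaks of $\hat f$, so the latter are dense in $B$. By Lemma~\ref{lem:peaks} and continuity,
\[
\Phi_i(\*u)=\chi_i(u_{\pi(i)})\qquad\text{for all }\*u\in B,
\]
with some map $\pi:[d]\to[d]$ and continuous functions $\chi_i$. Since $\Phi$ is injective, it depends on every coordinate. Thus $\pi$ is a permutation, and each $\chi_i$ is injective.

We have shown that near every point of $\Omega$, each $\Psi_{\pi(i)}$ is an injective function of $z_i$ alone. This property determines $\pi$ uniquely, so $\pi$ is locally constant and hence constant on $\Omega$. The function $\Psi_{\pi(i)}$ is locally constant on each convex set $\Omega\cap\{z_i=t\}$, and therefore equals $\psi_i(z_i)$ on $\Omega$. Each $\psi_i$ is continuous and locally injective on an interval, so it is strictly monotone. Finally, $\sum_i[\hat\varphi_{\pi(i)}(\psi_i(z_i))-\varphi_i(z_i)]=0$. Varying one coordinate at a time shows that each summand is constant.
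\end{proof}

The remaining ambiguity is unavoidable, because $\Fadd$ is closed under element-wise homeomorphisms. The proof of (ii) is local. If the environments cover only a convex open set $\Omega$, the conclusion holds on $\Omega$.

\subsection{Typical additive mechanisms are identifiable}
To see how common the hypotheses of Theorem~\ref{thm:add}(ii) are, consider the \emph{perturbed mechanism}
\begin{equation}\label{eq:bm}
\varphi_i(t)=\mu_i(t)+\sigma_iW_i(t),\qquad i\in[d].
\end{equation}
Here the $\mu_i$ are locally Lipschitz, the $\sigma_i>0$ are arbitrarily small, and the $W_i$ are independent two-sided Brownian motions. The paths are drawn once and are then part of the fixed mechanism. For $\mu_i(t)=\theta_it$, this is a perturbation of the linear model of \citep{bing}.

\begin{proposition}\label{prop:gen}
All components are nowhere monotone and $\f$ is non-resonant
\begin{enumerate}
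\item[(i)] almost surely under \eqref{eq:bm};
\item[(ii)] for a comeagre set of tuples in $C(\R)^d$, with the topology of locally uniform convergence;
\item[(iii)] for some tuples of everywhere differentiable functions with bounded derivatives.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:gen}. Each resonance is one of countably many equations between maxima over intervals, and raising one component near one interval breaks the equation. In case (iii) the mechanism is differentiable and Lipschitz while the mixing may be nowhere differentiable. Identification thus does not require the mixing to be smoother than the mechanism.

\subsection{Recovery up to permutation and rescaling}
To reach causal disentanglement, the constraint must also fix a scale along each axis. Let $N_n(\varphi,I)$ be the largest number of closed subintervals of $I$, with disjoint interiors, on each of which $\max\varphi-\min\varphi\ge2^{-n}$. We call $\varphi$ \emph{homogeneous} if there is $c>0$ such that
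\[
4^{-n}N_n(\varphi,[a,b])\longrightarrow c\,(b-a)\qquad\text{for all }a<b.
\]
Such a function oscillates at the same rate everywhere. Let $\Fhom\subset\Fadd$ be the nonparametric class of mechanisms whose components are homogeneous, with unknown rates.

\begin{corollary}\label{cor:dp}
Assume arbitrary continuous mixing and let $\Q$ have full support.
\begin{enumerate}
\item[(i)] Almost surely, the mechanism \eqref{eq:bm} lies in $\Fhom$ and every solution of \eqref{eq:opt} with $\F=\Fhom$ satisfies $\hat{\*Z}=\*D\*P\*Z+\*c$ for a constant vector $\*c$. If $\*Z$ and $\hat{\*Z}$ are centered, $\hat{\*Z}$ is causally disentangled.
\item[(ii)] There is a nonempty class $\F$ of everywhere differentiable Lipschitz mechanisms such that, for every $\f\in\F$, every solution of \eqref{eq:opt} is causally disentangled. No class with a member that is $C^1$ on some open set has this property.
\end{enumerate}
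\end{corollary}
\begin{proof}
(i) We verify homogeneity in Appendix~\ref{app:gen}. Since $\Fhom\subset\Fadd$, Theorem~\ref{thm:add} and Proposition~\ref{prop:gen} show that $\varphi_i$ and $\hat\varphi_{\pi(i)}\circ\psi_i$ differ by a constant. As $\psi_i$ is continuous and strictly monotone, $N_n(\varphi_i,I)=N_n(\hat\varphi_{\pi(i)},\psi_i(I))$ for every compact interval $I$. In the limit, $c\,(b-a)=\hat c\,|\psi_i(b)-\psi_i(a)|$ for all $a<b$, where $c,\hat c$ are the two rates. Hence $\psi_i$ is affine.

(ii) Take $f_0$ from Proposition~\ref{prop:gen}(iii), and let $\F$ consist of the functions $f_0\circ\*A$ with $\*A$ of the form $\*D\*P$. Suppose that $f_0\circ\hat{\*A}\circ\Psi=f_0\circ\*A$. Then $\hat{\*A}\circ\Psi\circ\*A^{-1}$ is an open map that preserves $f_0$, so it sends each peak to a peak of the same height. The heights are distinct and the peaks are dense. By continuity this map is the identity, and $\Psi=\hat{\*A}^{-1}\*A$ has the required form. The last claim follows from Theorem~\ref{thm:imp}(i).
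\end{proof}

Part (ii) answers the question of \citep{bing} for continuous mixing, with their notion of identifiability and without any normalization. It also shows that $C^1$ cannot be weakened to differentiable or Lipschitz in Theorem~\ref{thm:imp}(i), even if one asks only for a homeomorphism $\Psi$.

\subsection{Practical considerations}\label{ssec:prac}
Exact identification of an additive mechanism requires oscillation at all scales. A smooth mechanism still identifies the representation up to the spacing of its peaks.

\begin{corollary}\label{cor:res}
Let $\f\in\Fadd$ be non-resonant, and suppose that every closed interval of length $h$ contains a peak of each $\varphi_i$. Let $\hat f\in\Fadd$ satisfy $\hat f\circ\Psi=\f$, where $\Psi$ is a bijection of $\R^d$ that is $L$-Lipschitz in the maximum norm. Then there are a permutation $\pi$ and continuous functions $\psi_i$ such that $|\Psi_{\pi(i)}(\*z)-\psi_i(z_i)|\le Lh$ for all $\*z$ and $i$.
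\end{corollary}
\begin{proof}
Every point of $\R^d$ is within $Lh/2$ of the set $G$ of peaks of $\hat f$. Hence each factor of $G$ has at least two elements. Apply Lemma~\ref{lem:peaks} with $B=\R^d$. Since $\Phi$ is injective on $G$, we obtain $\Phi_i(\*u)=\chi_i(u_{\pi(i)})$ on $G$, with a permutation $\pi$ and injective $\chi_i$. Thus $\Psi_{\pi(i)}(\*a)$ depends only on $a_i$ as $\*a$ ranges over the peaks of $\f$. Put $\psi_i(t)=\Psi_{\pi(i)}(t\*e_i)$. The points $\*z$ and $z_i\*e_i$ are within $h/2$ of two peaks with the same $i$th coordinate, which gives the bound.
\end{proof}

The order $h$ is optimal. Take smooth components whose peaks are the points of $h\mathbb Z$, with all heights linearly independent over $\mathbb Q$, and let $\varphi_1,\varphi_2$ have slope one on $[h/2,3h/4]$. Let $\*c$ be the center of the cube $[h/2,3h/4]^d$. The map
\[
\Psi(\*z)=\*z+\max\{0,\ h/16-|\*z-\*c|/2\}\,(\*e_1-\*e_2)
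\]
is a $3/2$-Lipschitz bijection that fixes all points outside this cube and preserves $\f$. Its uniform distance from every element-wise map is at least $h/32$.

Since Definition~\ref{def:nr} concerns exact equalities, one may also worry that any prediction error destroys the conclusion. The next theorem shows that a H\"older bound on $\Psi$ and its inverse, with any exponent, prevents this.

\begin{theorem}\label{thm:stab}
Let $\f$ be given by \eqref{eq:bm}. Fix $\alpha\in(0,1]$ and $L\ge1$, and put $\omega(t)=L\max\{t^\alpha,t\}$ and $R=L(L+1)$. Almost surely there is $C<\infty$ with the following property. Let $\Psi$ be a bijection of $\R^d$ such that $\Psi$ and $\Psi^{-1}$ have modulus of continuity $\omega$ in the maximum norm. Let $\epsilon>0$, and let $\hat f\in\Fadd$ satisfy $|\hat f\circ\Psi-\f|\le\epsilon$ on $[-R,R]^d$. Then there are a permutation $\pi$ and continuous functions $\chi_i$ such that
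\[
\big|z_i-\chi_i(\Psi_{\pi(i)}(\*z))\big|\le C\,\epsilon^{\alpha^4/(8d+2)}\qquad\text{for all }\*z\in[-1,1]^d,\ i\in[d].
\]
\end{theorem}

The proof, in Appendix~\ref{app:stab}, repeats Lemma~\ref{lem:peaks} for peaks that are pronounced enough to survive the error.

The theorem also removes the need for infinitely many environments, which is a concern raised in \citep{bing}. Let $\Q$ consist of $N$ interventions $\mathrm{do}(\*Z=\*a)$, with $\*a$ on a regular grid in $[-R,R]^d$. Excess risk at most $\epsilon^2$ in \eqref{eq:opt} means that $|\hat f\circ\Psi-\f|\le\epsilon$ on the grid. Suppose that $\hat f\circ\Psi$ obeys a fixed $\beta$-H\"older bound on the cube for some $0<\beta<1/2$, as $\f$ does almost surely. The uniform error is then at most $\epsilon+O(N^{-\beta/d})$. For fixed $d$, a number of environments that is polynomial in $1/\delta$ therefore suffices for disentanglement error $\delta$.

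\section{Outlook}
Several questions remain. We use non-resonance for the sufficiency part of Theorem~\ref{thm:add} and do not know whether it can be dropped. We do not claim that the exponent in Theorem~\ref{thm:stab} is optimal, and we give no efficient algorithm for \eqref{eq:opt}. Our positive results also require every latent variable to be a parent of the target. Mechanisms with interactions are a natural next case. Their peaks need not form a product set, so they call for a different argument.

\paragraph{Conclusion.}
A constraint on the mechanism of one scalar target can identify a causal representation under arbitrary continuous mixing. It cannot do so if the mechanism is continuously differentiable on any open set. Among non-resonant additive mechanisms, the only obstruction is an interval on which a component is monotone, and this is the reason that linear mechanisms fail.

\begin{thebibliography}{99}\small

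\bibitem[Ahuja et~al.(2022)]{ahuja_sup}
K.~Ahuja, D.~Mahajan, V.~Syrgkanis, and I.~Mitliagkas. Towards efficient representation identification in supervised learning. \emph{CLeaR}, 2022.

\bibitem[Ahuja et~al.(2023)]{ahuja_int}
K.~Ahuja, D.~Mahajan, Y.~Wang, and Y.~Bengio. Interventional causal representation learning. \emph{ICML}, 2023.

\bibitem[Arjovsky et~al.(2019)]{irm}
M.~Arjovsky, L.~Bottou, I.~Gulrajani, and D.~Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

\bibitem[Barin-Pacela et~al.(2024)]{barin}
V.~Barin-Pacela, K.~Ahuja, S.~Lacoste-Julien, and P.~Vincent. On the identifiability of quantized factors. \emph{CLeaR}, 2024.

\bibitem[Bing et~al.(2023)]{bing}
S.~Bing, J.~Wahl, U.~Ninad, and J.~Runge. Invariance \& causal representation learning: Prospects and limitations. arXiv:2312.03580, 2023.

\bibitem[Bing et~al.(2024)]{bing_linear}
S.~Bing, U.~Ninad, J.~Wahl, and J.~Runge. Identifying linearly-mixed causal representations from multi-node interventions. \emph{CLeaR}, 2024.

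\bibitem[Buchholz et~al.(2022)]{buchholz_ica}
S.~Buchholz, M.~Besserve, and B.~Sch\"olkopf. Function classes for identifiable nonlinear independent component analysis. \emph{NeurIPS}, 2022.

\bibitem[Buchholz et~al.(2023)]{buchholz_int}
S.~Buchholz, G.~Rajendran, E.~Rosenfeld, B.~Aragam, B.~Sch\"olkopf, and P.~Ravikumar. Learning linear causal representations from interventions under general nonlinear mixing. \emph{NeurIPS}, 2023.

\bibitem[Hyv\"arinen and Pajunen(1999)]{hyvarinen}
A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks}, 12(3):429--439, 1999.

\bibitem[Kechris(1995)]{kechris}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[von K\"ugelgen et~al.(2023)]{kugelgen}
J.~von K\"ugelgen et~al. Nonparametric identifiability of causal representations from unknown interventions. \emph{NeurIPS}, 2023.

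\bibitem[Lachapelle et~al.(2023a)]{lachapelle_syn}
S.~Lachapelle et~al. Synergies between disentanglement and sparsity: Generalization and identifiability in multi-task learning. \emph{ICML}, 2023.

\bibitem[Lachapelle et~al.(2023b)]{lachapelle_add}
S.~Lachapelle, D.~Mahajan, I.~Mitliagkas, and S.~Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. \emph{NeurIPS}, 2023.

\bibitem[Manring and Huang(2026)]{manring}
I.~Manring and K.~Huang. Kinks vs.\ smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

\bibitem[Meinshausen(2018)]{meinshausen}
N.~Meinshausen. Causality from a distributional robustness point of view. \emph{IEEE Data Science Workshop}, 2018.

\bibitem[M\"orters and Peres(2010)]{morters}
P.~M\"orters and Y.~Peres. \emph{Brownian Motion}. Cambridge University Press, 2010.

\bibitem[Park et~al.(2026)]{park}
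K.~Park, K.~Frans, and P.~Abbeel. Disentanglement from nonlinear task sparsity. arXiv:2612.17731, 2026.

\bibitem[Peters et~al.(2016)]{peters}
J.~Peters, P.~B\"uhlmann, and N.~Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. \emph{J. R. Stat. Soc. B}, 78(5):947--1012, 2016.

\bibitem[Pompeiu(1907)]{pompeiu}
D.~Pompeiu. Sur les fonctions d\'eriv\'ees. \emph{Math. Ann.}, 63:326--332, 1907.

\bibitem[Sch\"olkopf et~al.(2021)]{scholkopf}
B.~Sch\"olkopf et~al. Toward causal representation learning. \emph{Proc. IEEE}, 109(5):612--634, 2021.

\bibitem[Sevetlidis(2026)]{sevetlidis}
V.~Sevetlidis. A fiber criterion for representation identifiability in supervised learning. arXiv:2606.01092, 2026.

\bibitem[Tao and Vu(2006)]{taovu}
T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\bibitem[Weil(1976)]{weil}
C.~E. Weil. On nowhere monotone functions. \emph{Proc. Amer. Math. Soc.}, 56:388--389, 1976.

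\bibitem[Yao et~al.(2025)]{yao}
D.~Yao, D.~Rancati, R.~Cadei, M.~Fumero, and F.~Locatello. Unifying causal representation learning with the invariance principle. \emph{ICLR}, 2025.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:imp}}\label{app:imp}

\paragraph{Part (ii).}
Under a do-intervention, $\*Z$ lies in a hyperplane $\{z_j=a_j\}$. Shrink $U$ so that it avoids one such hyperplane for each of the finitely many interventions. Take the chart from part (i), translated so that its cube is centered at the origin. In this chart $\f$ depends only on $y_1,\dots,y_{d-2}$, and the observational law has a smooth positive density $q$. Replace $y_d$ by
\[
\int_0^{y_d}q(y_1,\dots,y_{d-1},t)\,dt .
\]
This change of coordinates is injective and has Jacobian determinant $q$. In the new chart the observational law is therefore Lebesgue measure, and $\f$ still depends only on the first $d-2$ coordinates.

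Now rotate the last two coordinates by the angle $\eta(\|\*y\|^2)$, where $\eta$ is smooth, $\eta(0)=1$, and $\eta$ vanishes outside a small neighborhood of zero. This map is a volume-preserving diffeomorphism with compact support in the chart, and it is not the identity. Pull it back and extend it by the identity to obtain $\Psi$. Then $\Psi$ preserves $\f$ and the observational law, and it fixes the chosen hyperplanes pointwise. Since $Y=\f(\Psi(\*Z))+\varepsilon_Y$, the joint law is preserved in each of the given environments. By Lemma~\ref{lem:flat}(a), $\Psi$ is not element-wise.

\paragraph{Part (iii).}
Let $r<d$ be the largest rank of the Jacobian of $\f$. We first find an analytic vector field $\*v\not\equiv0$ along which $\f$ is constant. If $r=0$, take $\*v=\*e_1$. Otherwise choose $r$ components and $r$ coordinates whose Jacobian minor is not identically zero, and add one further coordinate. Define the derivative of a function $u$ along $\*v$ as the Jacobian determinant of the $r$ components and $u$ with respect to these $r+1$ coordinates. One coefficient of $\*v$ is the chosen minor, so $\*v\not\equiv0$. The determinant vanishes when $u$ is a component of $\f$, because the rank is at most $r$.

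Put $\*w=\*v/(1+\|\*v\|^2)$, choose $j$ with $w_j\not\equiv0$, and choose $l\ne j$. The fields $\*w$ and $\sin(z_l)\*w$ are bounded and analytic. Each generates a global flow of analytic diffeomorphisms that preserve $\f$. Suppose that all maps of such a flow are element-wise. For small times their Jacobians at the origin are close to the identity, so their permutations are trivial. Differentiating at time zero shows that the $j$th component of the field depends on $z_j$ alone. This cannot hold for both $w_j$ and $\sin(z_l)w_j$. One of the two flows thus contains the required map.

\paragraph{Part (iv).}
We may assume that $U$ is a bounded open ball. If $\f$ is constant on $U$, part (i) applies. Otherwise choose $\*x,\*x'\in U$ and numbers $a,b$ with $\f(\*x)<a<b<\f(\*x')$. Let $H$ be a small open ball around the origin in the hyperplane orthogonal to $\*x'-\*x$. For $\*w\in H$, the segment from $\*x+\*w$ to $\*x'+\*w$ lies in $U$, starts where $\f<a$ and ends where $\f>b$. These segments are pairwise disjoint.

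Let $A=\{\*z\in U:a<\f(\*z)<b\}$, a nonempty open set. Map $(y,\*w)\in(a,b)\times H$ to the first point of the segment indexed by $\*w$ at which $\f=y$. The first hitting time is lower semicontinuous in $(y,\*w)$, so this is a Borel injection into $A$. In the other direction, fix a homeomorphism $\iota:H\to\R^{d-1}$ and a Borel injection $\jmath:\R^d\to H$. Then $\*z\mapsto(\f(\*z),\jmath(\*z))$ is a Borel injection of $A$ into $(a,b)\times H$.

Borel injections between standard Borel spaces map Borel sets to Borel sets \citep[Section 15]{kechris}. The Schr\"oder--Bernstein construction therefore yields a Borel isomorphism $\kappa:A\to(a,b)\times H$ that agrees at each point with the second injection or with the inverse of the first. In both cases its first coordinate is $\f$. Let $\tau(\*w)=\iota^{-1}(\iota(\*w)+\*e_1)$. Define $\Psi=\kappa^{-1}\circ(\mathrm{id}\times\tau)\circ\kappa$ on $A$, and let $\Psi$ be the identity elsewhere. This map preserves $\f$ and moves every point of $A$. By Lemma~\ref{lem:flat}(a), it is not element-wise. \qed

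\section{Proof of Proposition~\ref{prop:gen}}\label{app:gen}

\paragraph{Reduction to countably many equations.}
A \emph{test sum of level $n$} is an expression
\[
T=\sum_{l=1}^qc_l\max_{I_l}\varphi_{i_l},\qquad 1\le q\le4d,
\]
with the following properties. The $I_l$ are closed dyadic intervals of length $2^{-n}$, and those that belong to the same component are disjoint. The coefficients lie in $\{\pm1,\pm2\}$ and sum to zero within each component. There are countably many test sums, and none changes when a constant is added to a component.

Suppose that four peaks violate Definition~\ref{def:nr}. Expand the equation between their heights and collect terms with the same component and the same point. At least one coefficient remains nonzero. For large $n$, the remaining points of each component lie in disjoint dyadic intervals of length $2^{-n}$, on which they are maximizers. Hence some test sum vanishes. It is therefore enough to show that all test sums are nonzero.

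A \emph{plateau} for $T$ is a continuous function $\eta$ that equals one on $I_1$ and vanishes at distance at least $2^{-n}$ from $I_1$. Disjoint closed dyadic intervals of this length are at least $2^{-n}$ apart. Thus
\begin{equation}\label{eq:shift}
\text{adding }t\eta\text{ to }\varphi_{i_1}\text{ adds }c_1t\text{ to }T.
\end{equation}

\paragraph{Part (i).}
We use standard facts on Brownian motion \citep{morters}. By the Cameron--Martin theorem, adding a Lipschitz function that vanishes at zero does not change the null sets of Brownian motion on a compact interval around zero. All our almost sure claims concern countably many compact intervals and ignore additive constants. Here and in Appendix~\ref{app:stab} we may therefore assume $\mu_i=0$. Brownian paths are almost surely nowhere monotone.

Fix a test sum of level $n$ and let $\eta$ be its trapezoidal plateau, so that $\int(\eta')^2=2^{n+1}$. The variable $\xi=2^{-n-1}\int\eta'\,dW_{i_1}$ is centered Gaussian with variance $2^{-n-1}$. Its covariance with $W_{i_1}(t)$ is $2^{-n-1}(\eta(t)-\eta(0))$. Hence $\xi$ is independent of the process $W_{i_1}-\xi\,(\eta-\eta(0))$ and of the other Brownian motions. By \eqref{eq:shift}, $T$ is the sum of $c_1\sigma_{i_1}\xi$ and an independent variable. Bounding the Gaussian density gives
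\begin{equation}\label{eq:anti}
\mathbb P(|T|\le x)\le C_0\,2^{n/2}x\qquad\text{for all }x\ge0,
\end{equation}
where $C_0$ depends only on the $\sigma_i$. In particular, almost surely no test sum vanishes.

\paragraph{Part (ii).}
In $C(\R)^d$, each set $\{T=0\}$ is closed, and by \eqref{eq:shift} it has empty interior. The set of tuples for which $\varphi_i$ is monotone on a given rational interval is also closed. It has empty interior, because we can add a small bump on a subinterval where the oscillation of $\varphi_i$ is smaller than the height of the bump. The union of these countably many sets is meagre.

\paragraph{Part (iii).}
We add non-resonance to the category argument of \citet{weil}. Let $E$ be the set of differentiable functions on $\R$ whose derivative is bounded and vanishes on a dense set. The zero set of a derivative is a $G_\delta$ set, and countable intersections of dense $G_\delta$ sets are dense. Hence $E$ is a Banach space under the norm $|\varphi(0)|+\sup|\varphi'|$. Convergence in $E$ implies locally uniform convergence.

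\citet{pompeiu} constructed a strictly increasing differentiable function on an interval whose derivative is bounded and vanishes on a dense set. Restrict it to the interval between two zeros of its derivative and extend it by constants. This gives a nonconstant element of $E$. By affine changes of variable and linear combinations, $E$ contains a plateau for every test sum. For each $t_0$, it also contains a function $\zeta$ with $\zeta'(t_0)=1$.

By \eqref{eq:shift}, the closed sets $\{T=0\}$ have empty interior in $E^d$. Given $\varphi\in E$ and a rational interval $I$, choose an interior point $t_0$ of $I$ with $\varphi'(t_0)=0$. For every $s>0$, the function $\varphi-s\zeta$ is not nondecreasing on $I$, and $\varphi+s\zeta$ is not nonincreasing on $I$. So the two corresponding closed sets have empty interior as well. By Baire's theorem, some tuple in $E^d$ avoids all these sets. \qed

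\paragraph{Homogeneity of the perturbed mechanism.}
Fix a rational interval $I=[a,b]$. The count $N_n(\sigma_iW_i,I)$ is attained by proceeding from the left and closing each subinterval as soon as its oscillation reaches $2^{-n}$. By the strong Markov property and scaling, the successive lengths are independent copies of $4^{-n}\sigma_i^{-2}\tau$. Here $\tau>0$ is the first time at which the range of a standard Brownian motion has length one. It is at most the exit time from $(-1,1)$, so it has finite variance. We have $N_n\ge k$ exactly when the first $k$ lengths sum to at most $b-a$. By Chebyshev's inequality, $4^{-n}N_n$ deviates from $\sigma_i^2(b-a)/\E\tau$ by more than a fixed amount with probability $O(4^{-n})$. The Borel--Cantelli lemma gives almost sure convergence for all rational intervals. Since $N_n$ is monotone in $I$, the convergence extends to all compact intervals. \qed

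\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
A \emph{$\rho$-peak} is a point at which a function attains its maximum over the closed ball of radius $\rho$ around that point, in the maximum norm. For $h\in\{2^{-k}:k\ge1\}$ put
\[
s=\Big(\frac{h^2}{2L}\Big)^{1/\alpha},\qquad\rho=\Big(\frac{s}{2L}\Big)^{1/\alpha},\qquad\Delta=\Big(\frac\rho8\Big)^{4d+1}.
\]
Then $\omega(s)=h^2/2$, $\omega(\rho)=s/2$ and $\rho\le s\le h^2/2$.

\paragraph{Step 1: Quantitative non-resonance.}
We claim that almost surely the following hold for all sufficiently small $h$.
\begin{enumerate}
\item[(A)] Every point of $[-R,R]$ is within $h$ of an $h^2$-peak of each $\varphi_i$.
\item[(B)] If $t\in[-R,R]$ is an $h^2$-peak of $\varphi_i$ and $\rho\le|t'-t|\le h^2/2$, then $\varphi_i(t')<\varphi_i(t)-\Delta$.
\item[(C)] If $\*a,\*b,\*a',\*b'\in[-R,R]^d$ are $\rho$-peaks of $\f$ and
\[
|\f(\*a)+\f(\*b)-\f(\*a')-\f(\*b')|\le\Delta,
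\]
then $\{a_i,b_i\}=\{a'_i,b'_i\}$ for all $i$.
\end{enumerate}

A dyadic interval of length $h$ contains $\lfloor1/(3h)\rfloor$ subintervals of length $3h^2$ with disjoint interiors. If the maximum over a subinterval is attained in its middle third, the maximizer is an $h^2$-peak. These events are independent, and by scaling they have a fixed probability $p_0>0$. Thus (A) fails with probability $O(h^{-1}(1-p_0)^{\lfloor1/(3h)\rfloor})$, which is summable over $h$.

There are $O(2^{4dn})$ test sums of level $n$ whose intervals lie in $[-R-1,R+1]$. By \eqref{eq:anti}, the probability that one of them has absolute value at most $2^{-(4d+1)n}$ is $O(2^{-n/2})$. Almost surely this happens for only finitely many $n$. Choose $n$ with $\rho/8<2^{-n}\le\rho/4$. For small $h$, all these test sums then exceed $\Delta$ in absolute value. Points at distance at least $\rho$ lie in disjoint dyadic intervals of length $2^{-n}$.

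In (B), the dyadic intervals $I\ni t$ and $I'\ni t'$ are disjoint and lie in $[t-h^2,t+h^2]$. The test sum $\max_I\varphi_i-\max_{I'}\varphi_i$ is nonnegative, so it exceeds $\Delta$. Its first term is $\varphi_i(t)$, which proves (B).

In (C), the coordinates of the four points are $\rho$-peaks of the components. Distinct $\rho$-peaks of one component are more than $\rho$ apart. Otherwise they would have equal heights, and a test sum of some level would vanish. If the conclusion of (C) failed, the expression inside the absolute value would thus be a test sum of level $n$. This proves (C).

\paragraph{Step 2: Peaks transfer to the learned mechanism.}
It suffices to treat small $\epsilon$, since otherwise we can take $\chi_i=0$ and enlarge $C$. Choose the smallest $h$ with $\Delta\ge4\epsilon$. Since $\Delta$ is a constant multiple of $h^{(8d+2)/\alpha^2}$, we have $h=O(\epsilon^{\alpha^2/(8d+2)})$. We may assume that (A)--(C) hold and that $\omega(h)+s\le1$.

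Let $\*o=\Psi(\*0)$, $K=\{\*u:|\*u-\*o|\le L\}$ and $F=\f\circ\Phi$. The cube $K$ contains $\Psi([-1,1]^d)$, and $\Phi(K)\subseteq[-L^2,L^2]^d$. The map $\Phi$ sends the cube of radius $L+1$ around $\*o$ into $[-R,R]^d$, so $|F-\hat f|\le\epsilon$ on that cube. All points at which we compare $F$ and $\hat f$ below lie in it.

Let $\*u\in K$. By (A), there is a point $\*a$ within $h$ of $\Phi(\*u)$ whose coordinates are $h^2$-peaks. Put $\*x=\Psi(\*a)$, so that $|\*x-\*u|\le\omega(h)$. For $s/2<|t|\le s$, the moduli of $\Psi$ and $\Phi$ give $\rho<|\Phi(\*x+t\*e_k)-\*a|\le h^2/2$. Apply (B) to a coordinate that attains this distance, and the peak property to all others. We obtain $F(\*x+t\*e_k)<F(\*x)-\Delta$, and hence
\begin{equation}\label{eq:drop}
\hat\varphi_k(x_k+t)<\hat\varphi_k(x_k)-2\epsilon\qquad\text{for }s/2<|t|\le s,\ k\in[d].
\end{equation}

\paragraph{Step 3: Approximate exchange of coordinates.}
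Let $\*u,\*v\in K$, with associated points $\*x,\*y$ from Step 2. Exchange the $j$th coordinates within each pair to obtain $\*u',\*v'$ and $\*x',\*y'$. Property \eqref{eq:drop} concerns one coordinate at a time, so it holds for every $\*c\in\{\*x,\*y,\*x',\*y'\}$.

Let $\*c^*$ maximize $F$ on the closed cube of radius $s$ around $\*c$. If $|c^*_k-c_k|>s/2$ for some $k$, resetting this coordinate to $c_k$ would raise $\hat f$ by more than $2\epsilon$, and would therefore raise $F$. Hence $|\*c^*-\*c|\le s/2$. Since $\omega(\rho)=s/2$, the map $\Psi$ sends the ball of radius $\rho$ around $\Phi(\*c^*)$ into this cube. So $\Phi(\*c^*)$ is a $\rho$-peak of $\f$.

The maximum of $\hat f$ over a cube is the sum of the maxima of its components over the sides. The maxima around $\*x$ and $\*y$ thus have the same sum as those around $\*x'$ and $\*y'$. Each differs from the corresponding maximum of $F$ by at most $\epsilon$. Since $4\epsilon\le\Delta$, property (C) applies to the four points $\Phi(\*c^*)$. Each $\*c^*$ is within $\omega(h)+s$ of the corresponding point among $\*u,\*v,\*u',\*v'$. It follows that, for every $i$, the pairs $(\Phi_i(\*u),\Phi_i(\*v))$ and $(\Phi_i(\*u'),\Phi_i(\*v'))$ agree up to order and up to an error of
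\[
\delta:=2\,\omega(\omega(h)+s)=O(h^{\alpha^2})=O(\epsilon^{\alpha^4/(8d+2)})
\]
in each entry.

\paragraph{Step 4: Conclusion.}
Step 3 gives \eqref{eq:swap} on $K$ with error $\delta$. Repeating the proof of Lemma~\ref{lem:peaks} with base point $\*o$, we find that \eqref{eq:sum} holds on $K$ with error at most $2d\delta$, and that the minimum in \eqref{eq:min} is at most $\delta$. For each $i$, all but at most one of the functions $\lambda_j$ are therefore bounded by $\delta$ on the sides of $K$. Let $\pi(i)$ be the exceptional index, or any index if there is none, and put $\chi_i=\Phi_i(\*o)+\lambda_{\pi(i)}$. Then
\[
|\Phi_i(\*u)-\chi_i(u_{\pi(i)})|\le3d\delta\qquad\text{for all }\*u\in K.
\]
If some $j$ were missing from the image of $\pi$, we would have $|\Phi(\*o+\*e_j)-\Phi(\*o)|\le6d\delta$, and so $1\le\omega(6d\delta)$. This is false for small $\epsilon$. Thus $\pi$ is a permutation, and substituting $\*u=\Psi(\*z)$ completes the proof. \qed

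\section{Detailed related work}

\paragraph{Invariance and its limits.}
Invariant prediction \citep{peters} and its formulation through distributional robustness \citep{meinshausen} concern observed variables. Invariant risk minimization \citep{irm} learns a representation, but its aim is prediction. The setting, the objective and the question of the present paper are due to \citet{bing}. \citet{sevetlidis} shows that a property of a representation is determined by the predictor exactly when it is shared by all factorizations of that predictor, and constructs counterexamples by appending unused coordinates. Theorem~\ref{thm:imp} keeps both the dimension and the mechanism fixed. \citet{yao} derive many identifiability results from invariances of blocks of latent variables across views or environments, whereas we use only the regression function of the target.

\paragraph{Identification from prediction tasks.}
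\citet{lachapelle_syn} identify representations from sparse linear tasks whose weights span the latent space, which requires at least $d$ tasks. \citet{park} allow nonlinear heads and again rely on a rich family of sparse tasks. \citet{ahuja_sup} reduce the number of labels by imposing independence on the latent variables. Theorem~\ref{thm:add} uses one scalar task that depends on all latent variables, and it needs nothing of their distribution beyond its support.

\paragraph{Additivity and singularities.}
Additive decoders \citep{lachapelle_add} are the closest use of additivity. They are twice differentiable and satisfy a rank condition on first and second derivatives that a scalar output cannot meet. The idea that a lack of smoothness can mark the coordinate axes appears in \citet{barin}, for discontinuous densities under diffeomorphisms, and in \citet{manring}, for Laplace-like sources under analytic mixing. Both results need the mixing to be more regular than the feature being detected. Our argument uses only the heights of local maxima, and so it applies to every homeomorphism.

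\paragraph{Classical tools.}
The rotation with a radius-dependent angle in Theorem~\ref{thm:imp}(ii) is a standard source of non-identifiability in nonlinear independent component analysis \citep{hyvarinen}, and flows of vector fields serve the same purpose in \citep{buchholz_ica}. It is classical that the local maxima of Brownian motion are dense and have distinct heights \citep{morters}. Proposition~\ref{prop:gen}(i) strengthens distinctness to non-resonance. The function space and the argument for nowhere monotonicity in Proposition~\ref{prop:gen}(iii) are those of \citet{weil}.

\end{document}
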